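\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fv}{\mathfrak v}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}

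\begin{document}

\title{Streaming Algorithms for Unitary Products Might as Well Be Matrix--Vector Sketches, for Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming algorithms whose updates are added together can be replaced by linear sketches, and Jiang, Liu, and Yu (2026) proved this for streams of polynomial length. We ask what takes the place of a linear sketch when the updates are \emph{multiplied} together and do not commute.

Let the stream consist of $W$ matrices in $\SU(N)$, or in $\SO(N)$ with $N\ge3$. Let the problem depend only on their product $g$, and let it tolerate perturbations of $g$ of inverse-polynomial size. We show that if $W$ is at least a sufficiently large polynomial in $N$ and $p$, then every $p$-pass algorithm with $S$ bits of space can be simulated by $2p-1$ rounds, each of which applies $g$ or $g^{-1}$ to $O(pS/(N\log W))$ vectors. For one pass over any fixed compact connected Lie group, as $W\to\infty$, we prove a reduction and a converse with matching constants: a streaming algorithm might as well track a point of a homogeneous space, at a price of $\frac12\log W$ bits per dimension.

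It follows that deciding in one pass whether an $n$-qubit circuit of $W\ge2^{Cn}$ gates accepts, with bounded error, takes $\Theta(2^n\log W)$ classical bits, although $n$ qubits suffice. For fixed $n\ne2$ the answer is $(2^n-1+o(1))\log W$. We also obtain tight one-pass bounds for trace estimation. The proof uses Lie brackets and a stable form of Flanders' theorem on spaces of low-rank matrices, in place of Fourier analysis.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Many data streams describe a transformation. A quantum circuit is a list of gates, a Givens factorization is a list of rotations, and a discretized Schr\"odinger evolution is a list of short-time propagators. In each case the stream is a sequence $g_1,\dots,g_W$ of $N\times N$ unitary matrices, and the object of interest is the product
\[
g=g_W\cdots g_2g_1 .
\]
We call this a \emph{product stream}. As in the turnstile model, every update can later be undone. Unlike in that model, the order of the updates matters.

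For $W\ge N$, storing $g$ to inverse-polynomial accuracy takes $O(N^2\log W)$ bits. The usual way to save space is to choose $k$ vectors in advance and multiply them by each update as it arrives. This \emph{matrix--vector sketch} ends with $gv_1,\dots,gv_k$ and takes $O(kN\log W)$ bits. State-vector simulation of a circuit, Freivalds' product test~\cite{Fre77}, and Hutchinson's trace estimator~\cite{Hut89} all have this form. Additive streams admit far smaller summaries, such as a single entry of the matrix, but there is no evident way to maintain these under multiplication.

Is there a less evident way? That is, can a streaming algorithm learn something about a product that it could not learn, in about the same space, by propagating vectors?

For additive updates the corresponding question has been answered. Li, Nguyen, and Woodruff~\cite{LNW14} showed that turnstile algorithms for extremely long streams reduce to linear sketches. Jiang, Liu, and Yu~\cite{JLY26} recently brought the length down to a polynomial, and showed that for smooth problems an $S$-bit algorithm has only $O(S/\log W)$ linear measurements at its disposal. Their sketch is built from characters of $\mathbb Z^n$. The group $\SU(N)$ has no nontrivial characters, so both the statement and the proof have to change.

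\subsection{Our results}

We show that, for smooth problems, propagating vectors is all that a streaming algorithm can do. A problem is a relation $\cR$ between products and valid outputs. Its relaxation $\cR^\eta$ accepts, on input $g$, any output that is valid for some $g'$ within Frobenius distance $\eta$ of $g$. Informally, a problem is \emph{smooth} if this relaxation is harmless for an inverse-polynomial $\eta$. Examples are additive estimation of a Lipschitz function and promise problems with a gap.

\begin{theorem}[Informal matrix--vector reduction, see Theorem~\ref{thm:main}]\label{thm:intro-main}
Let $G$ be $\SU(N)$ with $N\ge2$ or $\SO(N)$ with $N\ge3$, and let $W\ge\poly(pN/(\eta\delta))$. Suppose that a randomized $p$-pass algorithm solves $\cR$ on streams of $W$ elements of $G$ with $S$ bits of space. Then $\cR^\eta$ can be solved on every $g\in G$, with failure probability larger by at most $\delta$, in $2p-1$ rounds that each apply $g$ or $g^{-1}$ to
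\[
O\!\left(\frac{pS}{N\log W}\right)
\]
vectors. For $p=1$ the vectors are chosen in advance and only $g$ is applied.
\end{theorem}

The algorithm may be non-uniform, its randomness is free, and its passes after the first may run in either direction. The theorem turns lower bounds in the matrix--vector query model~\cite{SWYZ19} into space lower bounds, with a gain of $N\log W$ bits per vector. It also has content when the number of vectors is less than one: below $cN\log W$ bits, for an absolute constant $c>0$, a one-pass algorithm solves no nontrivial smooth problem at all.

Linear sketches and matrix--vector sketches are two cases of one construction. A \emph{coset sketch} chooses a closed subgroup $H\le G$ and a point $u\in G/H$ at random, and moves $u$ by each update. Its dimension is that of $G/H$. Our second theorem says that this construction is optimal for every compact connected Lie group, and it identifies the leading constant.

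\begin{theorem}[Informal coset reduction, see Theorem~\ref{thm:coset}]
Fix a compact connected Lie group $G$ and $\eta,\delta>0$, and let $W\to\infty$. A one-pass $S$-bit algorithm for $\cR$ yields a coset sketch for $\cR^\eta$ of dimension at most $2S/\log W+o(1)$. Conversely, a fixed coset sketch of dimension $d$ for $\cR$ yields a one-pass algorithm for $\cR^\eta$ with $\frac d2\log W+O(1)$ bits. Each direction increases the failure probability by at most $\delta$.
\end{theorem}

These results have limits. Both reductions relax the problem by $\eta$, concern compact groups, and are not claimed to be computationally efficient. The polynomial in Theorem~\ref{thm:intro-main} has a large degree. For $p>1$ the simulation uses $g^{-1}$ and up to $O(p^2S/(N\log W))$ vectors in total, and we do not claim that this dependence on $p$ is optimal.

\subsection{New streaming lower bounds}

\paragraph{Classical simulation of quantum circuits.}
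Consider a stream of $W$ Clifford$+T$ gates on $n$ qubits, with product $U$. The \emph{circuit acceptance problem} asks whether $|\langle0^n|U|0^n\rangle|^2$ is at least $0.9$ or at most $0.1$. A quantum algorithm answers in one pass with $n$ qubits by applying the gates. Cutting the stream into two halves proves no classical lower bound: the halves define two unit vectors, whose overlap can be estimated with $O(1)$ bits of public-coin communication. Nevertheless the state-vector method is optimal, including the precision that it keeps per amplitude.

\begin{theorem}[see Section~\ref{sec:circuits}]\label{thm:circuits}
There is an absolute constant $C$ such that the following hold for classical algorithms that solve circuit acceptance with probability at least $2/3$.
\begin{enumerate}
\item If $W\ge(p2^n)^C$, every $p$-pass algorithm needs $\Omega(2^n\log W/p)$ bits, and $O(2^n\log W)$ bits suffice in one pass.
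\item For fixed $n\ne2$ and $W\to\infty$, the optimal one-pass space is $(2^n-1+o(1))\log W$ bits.
\end{enumerate}
\end{theorem}

\paragraph{Trace estimation.}
Estimating the normalized trace of a unitary product is the basic task of the one-clean-qubit model~\cite{KL98}. We show that Hutchinson's estimator is space-optimal for it in one pass.

\begin{theorem}[see Section~\ref{sec:trace}]\label{thm:trace}
Let $1/N\le\epsilon\le1/100$ and $W\ge(pN)^C$, where $C$ is a sufficiently large absolute constant. On streams of $W$ elements of $\SO(N)$ or $\SU(N)$, estimating $\tr(g)/N$ to additive error $\epsilon$ with probability $2/3$ in $p$ passes requires
\[
\Omega\bigl((N+\epsilon^{-2})\log W/p^2\bigr)
\]
bits. In one pass, $O((N+\epsilon^{-2})\log W)$ bits suffice.
\end{theorem}

At $\epsilon=1/N$ this is the cost of storing the whole matrix. Letting $\epsilon$ vary shows that the number of vectors in Theorem~\ref{thm:intro-main} is optimal for $p=1$, up to a constant factor, throughout the range from $1$ to $N$.

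\subsection{Related work}

\paragraph{Equivalences for additive updates.}
The reduction of~\cite{LNW14} was extended to strict streams and to several passes in~\cite{AHLW16}, and Hosseini, Lovett, and Yaroslavtsev~\cite{HLY19} treated modular updates at polynomial length. Kallaugher and Price~\cite{KP20} showed that some assumption on the length is necessary. The closest work to ours is the mollified reduction of~\cite{JLY26}. We take three ideas from it: to hide the target behind many random updates, to condition on the sequence of memory states, and to perturb the target so that each surviving dimension costs $\Omega(\log W)$ bits. We use none of its theorems, and our results do not subsume them. A logarithmic cost per dimension also appears in the coin problem~\cite{BGW20}.

\paragraph{Products in noncommutative groups.}
Lohrey and L\"uck~\cite{LL22} study streaming word problems in finitely generated groups, and Gowers and Viola~\cite{GV19} prove communication lower bounds for products in finite groups. Our structure theorem for dense sets (Theorem~\ref{thm:dense}) is of Bogolyubov type. Related results are known for finite special linear groups~\cite{EKL24}, and product mixing in compact groups is studied in~\cite{EKLM24}. Those works use a bounded number of factors. We can afford polynomially many, but we need sets as small as $W^{-\Theta(kN)}$ for every $k\le N$, with bounds polynomial in $N$.

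\paragraph{Classical memory for quantum dynamics.}
Exponential quantum advantages in communication and streaming are well known~\cite{Raz99,KR11,KPV24}. For decision problems, Forrelation and its variants give, for each fixed $k$, quantum communication $O_k(\log N)$ against classical communication $\widetilde\Omega(N^{1-1/k})$~\cite{BS21,SSW21}. Montanaro~\cite{Mon19} proved an $\Omega(2^n)$ bound for sampling a full $n$-bit measurement outcome. Galv\~ao and Hardy~\cite{GH03} showed that one qubit can replace an unbounded number of bits. Montina~\cite{Mon08} showed, under regularity assumptions, that an exact Markovian hidden-variable model of an $N$-level system needs $2N-2$ continuous variables. Theorem~\ref{thm:circuits} can be read as a finite, bounded-error form of his result that makes no regularity assumption. To our knowledge, a lower bound of order $2^n\log W$ was not known for simulating a single output bit.

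\section{Technical overview}

\paragraph{Random factorizations.}
To test the algorithm on $g$, we perturb $g$ slightly at both ends and write the result as a uniformly random product of $W$ matrices. Let $x_t$ be the partial product after $t$ updates. The simulator can generate the left half of this stream without knowing $g$. To generate the right half it seems to need all of $gx_t^{-1}$.

Suppose, however, that given the memory states seen so far, the law $\rho_t$ of $x_t$ is invariant under the group $H$ that fixes a subspace $V$ pointwise. Then a uniformly random element of the coset $gx_t^{-1}H$ serves equally well, and this coset is determined by the action of $g$ on $x_t^{-1}V$. So the task is to find such a $V$ of small dimension.

\paragraph{Conditioning on the memory states.}
Fixing the states confines each update $g_{t+1}$ to a set $A_{t+1}$ of measure about $2^{-O(pS)}$. The only remaining dependence among the updates is the constraint on their product. This constraint is worth $O(pS)$ bits in total, spread over $W$ positions. Hence at a typical position $g_{t+1}$ is nearly independent of $x_t$, and also of $x_{t+1}=g_{t+1}x_t$. It follows that almost all elements of $A_{t+1}$ move $\rho_t$ to almost the same place.

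\paragraph{From a dense set to a few directions.}
The perturbation makes $\rho_t$ smooth, so we can differentiate it along the Lie algebra. If it were sensitive to $d$ independent directions, its orbit would contain $W^{\Omega(d)}$ well separated points. These would give as many disjoint translates of a large part of $A_{t+1}$. Therefore $\rho_t$ is insensitive to a subspace $\fv$ of codimension $d=O(pS/\log W)$.

\paragraph{From directions to vectors.}
In a commutative group $\fv$ would already be a subalgebra. Here it need not be close to one, and compactness arguments give no polynomial bounds. We use instead that $\rho_t$ is also insensitive to brackets of elements of $\fv$. If $Z$ is the gradient of a test applied to $\rho_t$, then the form $\langle Z,[X,Y]\rangle$ nearly vanishes on $\fv\times\fv$. So $\ad_Z$ has approximate rank at most $2d$, which forces $Z$ to be a scalar plus a matrix of approximate rank $O(d/N)$. This is where the factor $N$ is gained. The gradients form a convex set, and a stable version of Flanders' theorem gives one subspace $V$ of dimension $O(d/N)$ that accounts for all of them.

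\paragraph{Several passes.}
The simulator holds one half of the stream at a time. When the algorithm crosses the middle, the simulator discards that half and samples the other with one round of queries. In later passes $\rho_t$ depends on the unknown $g$. We therefore make $V$ depend on the set $A_{t+1}$ alone, so that it works for all candidates for $\rho_t$ at once.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models. Sections~\ref{sec:directions} and~\ref{sec:invariance} prove the structural results, which do not mention streams. Section~\ref{sec:reduction} proves the two reductions, and Section~\ref{sec:applications} gives the applications.

\section{Preliminaries and notations}\label{sec:prelim}

Throughout, $G$ is a closed connected subgroup of $\mathrm U(N)$; every compact connected Lie group has this form. We call $G$ \emph{classical} if it is $\SU(N)$ with $N\ge2$ or $\SO(N)$ with $N\ge3$. Vectors and subspaces are complex in the first case and real in the second. We write $G_V$ for the subgroup fixing a subspace $V$ pointwise, and $|A|$ for the normalized Haar measure of $A\subseteq G$.

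The Lie algebra $\fg$ has dimension at most $N^2$. It carries the inner product $\langle X,Y\rangle=\Re\tr(X^*Y)$, and $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_1$ for the $L^1$ norm of a function or signed measure, and $\log$ for the base-two logarithm. All sets and maps are taken to be measurable.

\subsection{Streaming algorithms and sketches}

\begin{definition}[Streaming algorithms]
A $p$-pass algorithm with $S\ge1$ bits reads $g_1,\dots,g_W\in G$ in $p$ passes of prescribed directions, the first of them forward. It has a free random seed. The seed determines an initial state, a map $\{0,1\}^S\times G\to\{0,1\}^S$ for each pass and position, and an output for each final state. The algorithm solves $\cR\subseteq G\times\mathcal O$ with failure probability $\delta_0$ if, on every stream, its output $o$ satisfies $(g_W\cdots g_1,o)\in\cR$ with probability at least $1-\delta_0$. We put
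\[
\cR^\eta=\{(g,o):(g',o)\in\cR\text{ for some }g'\in G\text{ with }\|g'-g\|\le\eta\}.
\]
\end{definition}

\begin{definition}[Sketches]
In each round, a \emph{matrix--vector sketch} chooses vectors $v_1,\dots,v_k$ and receives either all of $gv_i$ or all of $g^{-1}v_i$. Its choices and its output may depend on its randomness and on earlier answers.

A \emph{coset sketch} has a random seed that determines a closed subgroup $H$ from a fixed finite list, a point $u\in G/H$, and a decoder. On input $g$ it applies the decoder to $gu$. Its dimension is the largest value of $\dim G/H$ that it uses.
\end{definition}

\subsection{Smooth densities}

The group acts on functions by $(u\rho)(x)=\rho(u^{-1}x)$, and this action preserves the $L^1$ norm. For $X\in\fg$ put $X\rho=\frac{d}{ds}e^{sX}\rho\,|_{s=0}$. For smooth $\varphi$ we have
\begin{equation}\label{eq:flow}
[X,Y]\varphi=XY\varphi-YX\varphi,\qquad \|e^X\varphi-\varphi\|_1\le\|X\varphi\|_1 .
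\end{equation}

\begin{definition}[Smoothness and defect]
Let $\Lambda\ge1$. A smooth positive probability density $\rho$ on $G$ is \emph{$\Lambda$-smooth} if $|X_1\cdots X_j\rho|\le\Lambda^j\rho$ pointwise for all $j\le3$ and all unit vectors $X_i\in\fg$. For a set $A$ of positive measure, the \emph{defect} of $\rho$ is
\[
\Delta(\rho,A)=\E\|a\rho-a'\rho\|_1,
\]
where $a,a'$ are independent and uniform in $A$.
\end{definition}

\begin{lemma}[The mollifier]\label{lem:mollifier}
For $\eta,\delta\in(0,1]$ put $\xi=1000N^3/(\eta^3\delta)$ and $\Lambda=4\xi\sqrt N$. Let $\kappa$ be the probability density on $G$ proportional to $\exp(\xi\Re\tr z)$.
\begin{enumerate}
\item If $z\sim\kappa$, then $\Pr[\|z-I\|>\eta/2]\le\delta/8$.
\item Every probability density proportional to a mixture of the functions $x\mapsto\kappa(ux)\kappa(vx)$, with $u,v\in G$, is $\Lambda$-smooth.
\end{enumerate}
\end{lemma}

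\begin{proof}
The group lies in a ball of radius $\sqrt N$ in $\mathbb R^{2N^2}$. So it is covered by at most $(1+8\sqrt N/\eta)^{2N^2}\le e^{16N^3/\eta}$ balls of radius $\eta/4$ with centers in $G$, all of the same Haar measure. Since $\kappa(z)$ is proportional to $e^{-\xi\|z-I\|^2/2}$, the probability in (1) is at most
\[
\exp\bigl(-\xi\eta^2/8+\xi\eta^2/32+16N^3/\eta\bigr)\le e^{-77/\delta}\le\delta/8 .
\]
Each function in (2) is a multiple of $e^{\varphi}$, where $\varphi(x)=\Re\tr(Mx)$ and $\|M\|_\op\le2\xi$. Every derivative of $\varphi$ along unit vectors is at most $2\xi\sqrt N$ in absolute value. The derivatives of $e^\varphi$ of orders $1,2,3$ have $1,2,5$ terms, so they are at most $\Lambda^je^\varphi$. This pointwise bound passes to mixtures.
\end{proof}

\subsection{Global parameters}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Role\\
\midrule
$N,\ W$ & Size of the matrices and length of the stream.\\
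$p,\ S$ & Number of passes and bits of space.\\
$\eta,\ \delta$ & Perturbation of the product and added failure probability.\\
$\kappa,\ \Lambda$ & The mollifier and the smoothness bound of Lemma~\ref{lem:mollifier}.\\
$\varepsilon,\ \lambda$ & Bound on the defect and threshold for a sensitive direction.\\
\bottomrule
\end{tabular}
\end{center}

\section{Sensitive directions of a dense set}\label{sec:directions}

\paragraph{Roadmap.}
Section~\ref{sec:packing} shows that the smooth densities of small defect with respect to a set $A$ are jointly insensitive to all but a few directions. Sections~\ref{sec:flanders} and~\ref{sec:brackets} are linear algebra. They convert a few directions in a classical Lie algebra into a few vectors.

\subsection{A packing bound}\label{sec:packing}

\begin{lemma}[Few sensitive directions]\label{lem:packing}
Let $|A|>0$ and $\varepsilon,\lambda>0$. Let $\cF$ be the set of all $\Lambda$-smooth densities $\rho$ with $\Delta(\rho,A)\le\varepsilon$. There is a subspace $\fv\subseteq\fg$, of codimension $d$, such that
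\[
\|X\rho\|_1\le2N\lambda\|X\|\quad(X\in\fv,\ \rho\in\cF)
\qquad\text{and}\qquad
\left(\frac{\lambda^2}{32N^4\Lambda^2\varepsilon}\right)^{d}\le\frac2{|A|}.
\]
\end{lemma}

\begin{proof}
\emph{Choosing finitely many densities.}
For $\rho\in\cF$ let $\cC_\rho$ be the set of $Z\in\fg$ with $\langle Z,X\rangle\le\|X\rho\|_1$ for all $X$. By duality, $\|X\rho\|_1=\max_{Z\in\cC_\rho}\langle Z,X\rangle$. The union of the sets $\cC_\rho$ is bounded, and it spans a space of some dimension $m\le N^2$. If $m=0$, take $\fv=\fg$.

Otherwise choose $Z_i\in\cC_{\rho_i}$, for $i\le m$, whose determinant in this space is at least half of the supremum in absolute value. By Cramer's rule, every element of the union is a combination of the $Z_i$ with coefficients in $[-2,2]$. Put $Q(X)=(\sum_i\langle Z_i,X\rangle^2)^{1/2}$. Then
\begin{equation}\label{eq:Q}
\|X\rho\|_1\le2N\,Q(X)\quad(\rho\in\cF),\qquad Q(X)\le\sum_i\|X\rho_i\|_1 .
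\end{equation}
Diagonalizing $Q^2$ gives $\fg=\fu\oplus\fv$, with $Q(X)\ge\lambda\|X\|$ on $\fu$ and $Q(X)\le\lambda\|X\|$ on $\fv$. This proves the first assertion, with $d=\dim\fu$.

\emph{Separated sets are small.}
The pseudometric $D(u,u')=\sum_i\|u\rho_i-u'\rho_i\|_1$ is left-invariant, and its mean over $A\times A$ is at most $N^2\varepsilon$. Choose $a_0\in A$ whose mean distance to $A$ is at most $N^2\varepsilon$. By Markov's inequality, the set $A'=\{a\in A:D(a,a_0)\le2N^2\varepsilon\}$ has measure at least $|A|/2$. Its diameter is at most $4N^2\varepsilon$.

If $y\in A'u^{-1}\cap A'u'^{-1}$, then $D(u,u')=D(yu,yu')\le4N^2\varepsilon$. So points at pairwise distance more than $4N^2\varepsilon$ give disjoint translates of $A'$, and there are at most $2/|A|$ of them.

\emph{A large separated set.}
Let $r=\lambda/(4N^2\Lambda^2)$, and let $X,Y\in\fu$ have norm at most $r$. Put $E=X-Y$ and $X_s=Y+sE$ for $s\in[0,1]$. The formula for the derivative of the exponential map gives
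\[
\frac d{ds}e^{X_s}\rho_i=e^{X_s}(E_s\rho_i),\qquad E_s=\int_0^1e^{-\theta X_s}Ee^{\theta X_s}\,d\theta .
\]
Since $\|[X_s,E]\|\le2r\|E\|$, we have $\|E_s-E\|\le r\|E\|$. By \eqref{eq:flow} and smoothness,
\[
\|e^{X_s}(E_s\rho_i)-E\rho_i\|_1\le\|(E_s-E)\rho_i\|_1+\|X_sE\rho_i\|_1\le2\Lambda^2r\|E\| .
\]
Integrate over $s$, sum over $i$, and use \eqref{eq:Q}. This gives
\[
D(e^X,e^Y)\ge Q(E)-2N^2\Lambda^2r\|E\|\ge\lambda\|X-Y\|/2 .
\]
By comparing volumes, the ball of radius $r$ in $\fu$ contains at least $(r/r')^d$ points at pairwise distance more than $r'=8N^2\varepsilon/\lambda$. Their exponentials are more than $4N^2\varepsilon$ apart under $D$. Hence $(r/r')^d\le2/|A|$, which is the second assertion.
\end{proof}

\subsection{Convex sets of nearly low-rank matrices}\label{sec:flanders}

Flanders~\cite{Fla62} studied linear spaces of matrices of bounded rank by perturbing a member of maximal rank. Approximate rank has no such extremal member when the singular values have no gap. We maximize a volume instead, in the spirit of~\cite{GT01}. We use the Markov brothers' inequality: a real polynomial of degree at most $N$ that is bounded by $K$ in absolute value on $[0,1]$ has derivative at most $2N^2K$ in absolute value there.

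\begin{lemma}[Stable Flanders lemma]\label{lem:flanders}
Let $b>0$, and let $\cK$ be a nonempty compact set of Hermitian $N\times N$ matrices. Suppose that each member has at most $r$ eigenvalues of modulus greater than $b$. Suppose also that each convex combination of two members is within $2b$ of a member in operator norm.

Then there is $M_0\in\cK$ with the following property. Let $V$ be the span of its eigenvectors with eigenvalue of modulus greater than $Nb$, and let $P$ project onto $V^\perp$. Then $\dim V\le r$, and $\|PMP\|_\op\le31N^3b$ for all $M\in\cK$.
\end{lemma}

\begin{proof}
Put $\omega=Nb$ and $\Phi(M)=\prod_i\max\{1,\sigma_i(M)/\omega\}$, where $\sigma_i$ are the singular values. Let $M_0$ maximize $\Phi$ on $\cK$. Clearly $j=\dim V$ is at most $r$. Write $M|_E$ for the compression of $M$ to a subspace $E$. Then $|\det(M_0|_V)|=\omega^j\Phi(M_0)$.

Fix $M\in\cK$ and put $M_t=(1-t)M_0+tM$ for $t\in[0,1]$. A perturbation of norm $2b$ changes each factor of $\Phi$ by a ratio of at most $1+2/N$. So $\Phi(M_t)\le e^2\Phi(M_0)$. The determinant of a compression is at most the product of the largest singular values, and therefore
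\[
|\det(M_t|_E)|\le e^2\omega^{\dim E}\Phi(M_0)\qquad\text{for every subspace }E .
\]
For a unit vector $u\perp V$, consider the real polynomials
\[
f(t)=\frac{\det(M_t|_V)}{\det(M_0|_V)},\qquad h(t)=\frac{\det(M_t|_{V\oplus\mathbb Cu})}{\det(M_0|_V)} .
\]
They have degree at most $N$, and they are bounded on $[0,1]$ by $e^2$ and $e^2\omega$. Hence $|f'(0)|\le2e^2N^2$ and $|h'(0)|\le2e^2N^2\omega$.

Since $M_0$ preserves $V$, the off-diagonal blocks of $M_t|_{V\oplus\mathbb Cu}$ are $O(t)$. The Schur complement formula gives $h(t)=f(t)\,u^*M_tu+O(t^2)$. As $f(0)=1$,
\[
h'(0)=(f'(0)-1)\,u^*M_0u+u^*Mu .
\]
Finally $|u^*M_0u|\le\omega$, so $|u^*Mu|\le(4e^2N^2+1)\omega\le31N^3b$. This bounds the norm of the Hermitian matrix $PMP$.
\end{proof}

\subsection{From brackets to stabilizers}\label{sec:brackets}

\begin{proposition}\label{prop:brackets}
Let $G$ be classical, let $q$ be a seminorm on $\fg$, and let $\fv\subseteq\fg$ have codimension $d$. Suppose that $q([X,Y])\le b\|X\|\|Y\|$ for all $X,Y\in\fv$, where $b>0$. Then there is a subspace $V$ with $\dim V\le24d/N$ such that every element of $G_V$ equals $e^X$ for some $X\in\fg$ with $q(X)\le200N^4b$.
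\end{proposition}

\begin{proof}
Let $\cC=\{Z\in\fg:\langle Z,X\rangle\le q(X)\text{ for all }X\}$. This set is compact and convex, and $q(X)=\max_{Z\in\cC}\langle Z,X\rangle$.

Fix $Z\in\cC$. Since $\langle[Z,X],Y\rangle=\langle Z,[X,Y]\rangle$, the compression of $\ad_Z=[Z,\cdot\,]$ to $\fv$ has norm at most $b$. It differs from $\ad_Z$ by an operator of rank at most $2d$. So the normal operator $\ad_Z$ has at most $2d$ eigenvalues of modulus greater than $b$. Let $\theta_1,\dots,\theta_N$ be the eigenvalues of the Hermitian matrix $-iZ$.

\emph{The case $G=\SO(N)$.}
The eigenvalues of $\ad_Z$ are $i(\theta_j+\theta_l)$ for $j<l$, and the $\theta_j$ are symmetric about zero. If $|\theta_j|>b$, then at least $N/2-1\ge N/6$ other eigenvalues $\theta_l$ are zero or have the same sign, and each gives $|\theta_j+\theta_l|>b$. Each pair is counted at most twice. So at most $r=\lfloor24d/N\rfloor$ indices have $|\theta_j|>b$.

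Apply Lemma~\ref{lem:flanders} to the convex set $\cK=-i\cC$. Since $\overline{M_0}=-M_0$, the resulting subspace is closed under conjugation. It is thus the complexification of a real subspace $V$.

\emph{The case $G=\SU(N)$.}
Apart from zeros, the eigenvalues of $\ad_Z$ are $i(\theta_j-\theta_l)$ for ordered pairs $j\ne l$. Let $\theta$ be a median of the $\theta_j$. If $|\theta_j-\theta|>b$, then at least $N/2$ indices $l$ have $|\theta_j-\theta_l|>b$. So $-iZ-\theta I$ has at most $r=\lfloor4d/N\rfloor$ eigenvalues of modulus greater than $b$. If $3r\ge N$, take $V=\mathbb C^N$; then $\dim V\le12d/N$ and $G_V$ is trivial.

Otherwise let $\cK$ consist of all matrices $-iZ-\theta I$, with $Z\in\cC$ and $\theta\in\mathbb R$, that have at most $r$ eigenvalues of modulus greater than $b$. This set is compact. A convex combination of two members has the form $-iZ-\theta'I$ with $Z\in\cC$. It is a matrix of rank at most $2r$ plus one of norm at most $b$, so it has at most $2r$ eigenvalues of modulus greater than $b$. Choose $\theta$ with $-iZ-\theta I\in\cK$. Since $3r<N$, some eigenvalue of $-iZ$ is within $b$ of both $\theta$ and $\theta'$. Hence $|\theta-\theta'|\le2b$, and Lemma~\ref{lem:flanders} applies and gives $V$.

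\emph{Conclusion in both cases.}
Every $Z\in\cC$ can be written as $i(M+\theta I)$ with $\|PMP\|_\op\le31N^3b$. The group $G_V$ is $\SO(V^\perp)$ or $\SU(V^\perp)$. Each of its elements is $e^X$ for some $X\in\fg$ with $X=PXP$ and $\|X\|_\op\le2\pi$. In the unitary case, take the eigenvalue angles in $(-\pi,\pi]$ and move some of them across zero by $2\pi$ to make their sum vanish. Since $\tr X=0$,
\[
|\langle Z,X\rangle|\le|\tr(PMP\,X)|\le31N^3b\cdot2\pi N\le200N^4b .\qedhere
\]
\end{proof}

\section{Translation invariance}\label{sec:invariance}

We now pass from directions to subgroups, first with polynomial bounds for the classical groups, and then by compactness for any fixed group.

\subsection{The classical groups}

\begin{theorem}[Structure of dense sets]\label{thm:dense}
Let $G$ be classical, let $0<\varepsilon\le(N\Lambda)^{-240}$, and let $A\subseteq G$ have $|A|\ge2^{-B}$. There is a subspace $V$ with
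\[
\dim V\le\frac{96(B+1)}{N\log(1/\varepsilon)}
\]
such that every $\Lambda$-smooth density $\rho$ with $\Delta(\rho,A)\le\varepsilon$ satisfies $\|k\rho-\rho\|_1\le\varepsilon^{1/16}$ for all $k\in G_V$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:packing} with $\lambda=\varepsilon^{1/4}$. Since $32N^4\Lambda^2\le\varepsilon^{-1/4}$, the subspace $\fv$ has codimension $d\le4(B+1)/\log(1/\varepsilon)$.

Let $X,Y\in\fv$ be unit vectors, let $\rho\in\cF$, and put $\varphi=Y\rho$. For $s>0$, Taylor's formula gives
\[
s\|X\varphi\|_1\le\|e^{sX}\varphi-\varphi\|_1+\tfrac12s^2\|XX\varphi\|_1\le4N\lambda+\tfrac12s^2\Lambda^3 .
\]
Optimizing $s$ yields $\|XY\rho\|_1\le2(2N\lambda\Lambda^3)^{1/2}$. By \eqref{eq:flow}, the seminorm $q(X)=\sup_{\rho\in\cF}\|X\rho\|_1$ satisfies the hypothesis of Proposition~\ref{prop:brackets} with $b=4(2N\lambda\Lambda^3)^{1/2}$. That proposition gives $V$ of the stated dimension. For $k\in G_V$ and $\rho\in\cF$, another use of \eqref{eq:flow} gives
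\[
\|k\rho-\rho\|_1\le200N^4b\le1132\,N^{9/2}\Lambda^{3/2}\varepsilon^{1/8}\le(N\Lambda)^{15}\varepsilon^{1/8}\le\varepsilon^{1/16}.\qedhere
\]
\end{proof}

\subsection{A fixed compact group}

\begin{lemma}\label{lem:compact}
For every $G$, $\Lambda$, and $\delta'>0$, there are $\lambda_0>0$ and a finite list of closed subgroups with the following property. Suppose that $\rho$ is $\Lambda$-smooth and $\|X\rho\|_1\le\lambda_0\|X\|$ on a subspace of codimension $d$. Then some $H$ in the list has $\dim G/H\le d$ and $\|k\rho-\rho\|_1\le\delta'$ for all $k\in H$.
\end{lemma}

\begin{proof}
The logarithm of a $\Lambda$-smooth density is $\Lambda$-Lipschitz in the Riemannian metric of $G$, and $G$ is compact and connected. So these densities are uniformly bounded and equicontinuous, and their closure $\mathcal P$ in $C(G)$ is compact. Let $\mathcal P_d$ consist of the members of $\mathcal P$ whose stabilizer in $G$ has codimension at most $d$. For each $d\le\dim G$, choose a finite $\delta'/4$-net of $\mathcal P_d$ in $L^1$, and list the stabilizers of its points.

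It suffices to show that, for small $\lambda_0$, every $\rho$ as in the statement is within $\delta'/4$ of $\mathcal P_d$. If not, then for some $d$ there are counterexamples $\rho_i$, with subspaces $\fv_i$ and thresholds tending to zero. Along a subsequence, $\rho_i\to\rho$ uniformly and $\fv_i\to\fv$. By \eqref{eq:flow}, $e^X\rho=\rho$ for all $X\in\fv$. The stabilizer of $\rho$ is thus a closed subgroup whose Lie algebra contains $\fv$. So $\rho\in\mathcal P_d$, a contradiction.
\end{proof}

\section{From streaming algorithms to sketches}\label{sec:reduction}

Fix $\eta,\delta\in(0,1]$, take $\kappa$ and $\Lambda$ from Lemma~\ref{lem:mollifier}, and let $W\ge9$. The simulator begins by drawing the seed of the streaming algorithm. All estimates on the simulation hold for every seed, so we treat the algorithm as deterministic until we discuss its success probability.

\subsection{The stream distribution}

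\begin{definition}[Random factorization of $g$]
Draw $z,z'\sim\kappa$ and uniform $x_1,\dots,x_{W-1}\in G$, all independent. Put $x_0=z$ and $x_W=z'g$. The stream is $g_t=x_tx_{t-1}^{-1}$ for $1\le t\le W$.
\end{definition}

The product of this stream is $z'gz^{-1}$. By Lemma~\ref{lem:mollifier}, it is within $\eta$ of $g$ except with probability $\delta/4$. Given $(z,z')$, any $W-1$ of the updates are independent and uniform. We write
\[
y_t=gx_t^{-1}=z'^{-1}g_W\cdots g_{t+1}.
\]

Put $h=\lfloor W/2\rfloor$. Call positions $1,\dots,h$ \emph{left} and the others \emph{right}. Each pass splits into two \emph{phases}, one on each side. Fix $j\le2p$, and let the \emph{transcript} $\tau$ list all memory states in the first $j$ phases.

Let $A_t=A_t(\tau)$ be the set of elements of $G$ that are consistent with the transitions recorded by $\tau$ at position $t$. A stream has transcript $\tau$ exactly when $g_t\in A_t$ for all $t$. These product sets partition $G^W$, so
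\begin{equation}\label{eq:partition}
\sum_\tau w(\tau)=1,\qquad\text{where }w(\tau)=\prod_t|A_t(\tau)| .
\end{equation}
Let $\mu_t$ be the uniform law on $A_t$, and let $\rho_t$ be the density of $x_t$ given $\tau$. The density $\rho_t$ may depend on $g$, but the set $A_t$ is determined by $\tau$.

\begin{lemma}[Conditioning on the transcript]\label{lem:conditioning}
The following hold for every $g$ and $j$.
\begin{enumerate}
\item Each $\rho_t$ is $\Lambda$-smooth.
\item The law of $(z,g_1,\dots,g_t)$ given $(\tau,x_t)$ does not depend on $g$. Neither does the law of $(z',g_{t+1},\dots,g_W)$ given $(\tau,y_t)$.
\item $\E[1/|A_t|]\le2^{2pS}$ for every $t$.
\item If $j=1$ and $1\le t\le h$, then $\E[1/|A_t|]\le2^S$, and $\rho_t$ does not depend on $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The change of variables from $(x_0,\dots,x_W)$ to $(x_t,g_1,\dots,g_W)$ preserves Haar measure. Put $u=g_t\cdots g_1$ and $v=g_W\cdots g_{t+1}$. Given $\tau$, the new variables have density proportional to
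\[
\kappa(u^{-1}x_t)\prod_{i\le t}1_{A_i}(g_i)\ \cdot\ \kappa(vx_tg^{-1})\prod_{i>t}1_{A_i}(g_i).
\]
Since $\kappa(vx_tg^{-1})=\kappa(g^{-1}vx_t)$, part (1) follows from Lemma~\ref{lem:mollifier}. Since $vx_tg^{-1}=vy_t^{-1}$, part (2) follows from the factorization. As $\kappa>0$, these conditional laws are defined for all values of $x_t$ and $y_t$.

The set $A_t$ is determined by at most $2p$ states, so it has at most $2^{2pS}$ possible values. Each value $A$ occurs with probability at most $\Pr[g_t\in A]=|A|$. This proves (3).

For (4), the state before position $t$ is independent of $g_t$, and given this state $A_t$ has at most $2^S$ values. Also $A_W=G$, so $v$ is uniform, and the second factor of the density integrates to a constant.
\end{proof}

The next lemma spreads the cost of one conditioning over many coordinates, as in the proof of the parallel repetition theorem~\cite{Raz98}.

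\begin{lemma}[Most positions have small defect]\label{lem:defect}
For every $g$ and $j$,
\[
\sum_{t=1}^{W-2}\E\bigl[\Delta(\rho_t,A_{t+1})^2\bigr]\le45\,pS .
\]
\end{lemma}

\begin{proof}
We measure divergence in nats. Given $(z,z',\tau)$, the tuple $(g_1,\dots,g_{W-1})$ is uniform on a subset of $A_1\times\dots\times A_{W-1}$ of measure $\Pr[\tau\mid z,z']$. Its divergence from $\mu_1\otimes\dots\otimes\mu_{W-1}$ is therefore
\[
\ln\frac{w(\tau)}{\Pr[\tau\mid z,z']}+\ln\frac1{|A_W|}.
\]
By Jensen's inequality, \eqref{eq:partition}, and Lemma~\ref{lem:conditioning}(3), this has expectation at most $2pS\ln2$. Now $x_t$ is a function of $z,g_1,\dots,g_t$. So the chain rule and convexity give
\[
\sum_{t=0}^{W-2}\E\,\KL\bigl(\Law(g_{t+1}\mid\tau,x_t)\,\big\|\,\mu_{t+1}\bigr)\le2pS\ln2 .
\]
We can also omit $g_1$ and expose the updates from right to left. Since $x_{t+1}$ is a function of $z',g_{t+2},\dots,g_W$, the same argument gives
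\[
\sum_{t=1}^{W-1}\E\,\KL\bigl(\Law(g_{t+1}\mid\tau,x_{t+1})\,\big\|\,\mu_{t+1}\bigr)\le2pS\ln2 .
\]
Put
\[
e_t=\|\Law(g_{t+1},x_t\mid\tau)-\mu_{t+1}\otimes\rho_t\|_1,\qquad
e_t'=\|\Law(g_{t+1},x_{t+1}\mid\tau)-\mu_{t+1}\otimes\rho_{t+1}\|_1 .
\]
Pinsker's inequality shows that $\sum_{t=1}^{W-2}\E[e_t^2+e_t'^2]\le8pS\ln2$.

The bijection $(a,x)\mapsto(a,ax)$ carries $(g_{t+1},x_t)$ to $(g_{t+1},x_{t+1})$. Applying it to the first difference gives $\E_{a\sim\mu_{t+1}}\|a\rho_t-\rho_{t+1}\|_1\le e_t+e_t'$. Thus $\Delta(\rho_t,A_{t+1})^2\le4(e_t+e_t')^2\le8(e_t^2+e_t'^2)$. Since $64\ln2<45$, the lemma follows.
\end{proof}

\subsection{The simulator}

The simulator is specified by a rule that assigns a closed subgroup $H$ to each triple $(j,\tau,t)$, without reference to $g$. It holds the transcript together with either the \emph{left data} $(z,g_1,\dots,g_h)$ or the \emph{right data} $(z',g_{h+1},\dots,g_W)$.

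It starts by sampling the left data, whose law does not depend on $g$. It runs each phase on the data that it holds. If the next phase is on the other side, it first performs one of the following \emph{switches}.

\begin{itemize}
\item \emph{Left to right.} Choose $t$ uniformly from $\{1,\dots,h-1\}$, and compute $x_t$ and $H$. Obtain the coset $gx_t^{-1}H$, and draw $y$ uniformly from it. Sample the right data from its law given $\tau$ and $y_t=y$.
\item \emph{Right to left.} Choose $t$ uniformly from $\{h,\dots,W-2\}$, and compute $y_t$ and $H$. Obtain the coset $g^{-1}y_tH$, and let $x$ be the inverse of a uniform element of it. Sample the left data from its law given $\tau$ and $x_t=x$.
\end{itemize}

At the end it returns the output of the final state. There are at most $2p-1$ switches. By Lemma~\ref{lem:conditioning}(2), the simulator needs to know nothing about $g$ except these cosets.

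\begin{lemma}[Error of the simulation]\label{lem:simulation}
For every $g$, the total variation distance between the output of the simulator and the output of the algorithm on a random factorization of $g$ is at most the sum, over the switches, of
\[
\E\Bigl[\tfrac12\sup_{k\in H}\|k\rho_t-\rho_t\|_1\Bigr].
\]
The expectation is over $t$ and the transcript of a true random factorization. At each switch, moreover, $\E[\Delta(\rho_t,A_{t+1})^2]\le135\,pS/W$.
\end{lemma}

\begin{proof}
Suppose that the transcript and the data have their true joint law before a switch. Then $x_t$ has density $\rho_t$ given $(\tau,t)$. If $H$ were trivial, the switch would produce the true joint law of the transcript and the other data.

In general, both kinds of switch equal this exact switch applied to $kx_t$ in place of $x_t$, with $k$ uniform in $H$. Indeed, $gx_t^{-1}k^{-1}=g(kx_t)^{-1}$ and $(g^{-1}y_tk^{-1})^{-1}=kx_t$. Replacing $x_t$ by $kx_t$ changes the law of $(\tau,t,x_t)$ by at most the displayed expectation. Phases and switches are Markov kernels and do not increase total variation distance, so the errors add up.

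The last assertion follows from Lemma~\ref{lem:defect}, because $t$ is uniform on at least $W/3$ positions.
\end{proof}

\subsection{Matrix--vector reduction}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $G$ be classical, let $\eta,\delta\in(0,1]$, and let $W\ge(pN/(\eta\delta))^C$. Suppose that a $p$-pass algorithm with $S$ bits solves $\cR$ with failure probability $\delta_0$ on streams of length $W$. Then a matrix--vector sketch solves $\cR^\eta$ with failure probability $\delta_0+\delta$ on every $g\in G$, using at most $2p-1$ rounds and at most
\[
\frac{C\,pS}{N\log W}
\]
vectors per round. If $p=1$, its only round applies $g$.
\end{theorem}

\begin{proof}
If $pS\ge N^2\log W$, apply $g$ to a basis and run the algorithm on the stream $g,I,\dots,I$. So assume that $pS<N^2\log W$.

Put $\varepsilon=W^{-1/4}$ and $B=2pS+(\log W)/400$. For large $C$ we have $\varepsilon\le(N\Lambda)^{-240}$. If $|A_{t+1}|\ge2^{-B}$, let $V$ be the subspace given by Theorem~\ref{thm:dense} for $A_{t+1}$. Otherwise let $V=\{0\}$. Run the simulator with $H=G_V$.

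A coset $yG_V$ is determined by the restriction of $y$ to $V$. So a switch needs one round, which applies $g$ to a basis of $x_t^{-1}V$, or $g^{-1}$ to a basis of $y_tV$. We have
\[
\dim V\le\frac{384(B+1)}{N\log W}\le\frac{1152\,pS}{N\log W}+0.48 .
\]
If the first term on the right is less than $1/2$, then $\dim V=0$. In either case $\dim V\le2304\,pS/(N\log W)$.

At each switch, Lemma~\ref{lem:conditioning}(3) and Markov's inequality give $\Pr[|A_{t+1}|<2^{-B}]\le W^{-1/400}$. By Lemma~\ref{lem:simulation}, for large $C$,
\[
\Pr[\Delta(\rho_t,A_{t+1})>\varepsilon]\le135\,pS\,W^{-1/2}\le W^{-1/4}.
\]
Outside these two events, Theorem~\ref{thm:dense} gives $\|k\rho_t-\rho_t\|_1\le W^{-1/64}$ for all $k\in H$. The error of the simulation is thus at most $6pW^{-1/400}\le\delta/2$.

Now average over the seed. The random factorization is independent of the seed, so the output of the algorithm is valid for its product except with probability $\delta_0$. That product is within $\eta$ of $g$ except with probability $\delta/4$. The total failure probability is at most $\delta_0+\delta$.
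\end{proof}

\subsection{Coset reduction and its converse}

\begin{theorem}\label{thm:coset}
Let $G$ be a closed connected subgroup of $\mathrm U(N)$, and let $\eta,\delta,\gamma\in(0,1]$.
\begin{enumerate}
\item There is $W_0=W_0(G,\eta,\delta,\gamma)$ such that the following holds for $W\ge W_0$. If a one-pass $S$-bit algorithm solves $\cR$ with failure probability $\delta_0$ on streams of length $W$, then a coset sketch of dimension at most $2S/\log W+\gamma$ solves $\cR^\eta$ with failure probability $\delta_0+\delta$ on every $g$.
\item If a coset sketch of dimension $d$ solves $\cR$ with failure probability $\delta_0$ on every $g$, then for every $W$ a one-pass algorithm with $\frac d2\log W+O(1)$ bits solves $\cR^\eta$ with failure probability $\delta_0+\delta$. The $O(1)$ term depends on $G$, the sketch, $\eta$, and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (1).} If $S\ge N^2\log W$, use $H=\{I\}$. Otherwise put $\delta'=\delta/8$ and $\varepsilon=(135S/(\delta'W))^{1/2}$, and take $\lambda_0$ from Lemma~\ref{lem:compact}. There is one switch. By Lemmas~\ref{lem:conditioning}(4) and~\ref{lem:simulation}, except with probability $2\delta'$,
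\[
|A_{t+1}|\ge\delta'2^{-S}\qquad\text{and}\qquad\Delta(\rho_t,A_{t+1})\le\varepsilon .
\]
When both hold, apply Lemma~\ref{lem:packing} with $\lambda=\lambda_0/(2N)$. It gives a subspace on which $\|X\rho_t\|_1\le\lambda_0\|X\|$, whose codimension $d$ satisfies
\[
d\cdot\bigl(\tfrac12\log W-O(\log\log W)\bigr)\le S+O(1).
\]
The implied constants depend only on $G,\eta,\delta$. Since $d\le N^2$, we get $d\le2S/\log W+\gamma$ for large $W$. Let $H$ be the subgroup given by Lemma~\ref{lem:compact} for $\rho_t$. If either condition fails, let $H=G$.

This is a legal rule, because $\rho_t$ does not depend on $g$ by Lemma~\ref{lem:conditioning}(4). The simulator is a coset sketch with starting point $x_t^{-1}H$, and its error is at most $3\delta'$. We finish as in Theorem~\ref{thm:main}.

\emph{Part (2).} The seed of the algorithm includes that of the sketch, which determines $H$ and $u$. Every closed subgroup of a compact Lie group is the stabilizer of a vector in a finite-dimensional orthogonal representation~\cite[Chapter~III]{BtD85}. So we may regard $G/H$ as a compact submanifold of a Euclidean space on which $G$ acts linearly and isometrically. The list of subgroups is finite, so the constants below are uniform in $H$.

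Cover $G/H$ by finitely many charts with bounded first and second derivatives. For small $s>0$, round a point $y$ by rounding its coordinates in a chart to the grid of width $s$, randomly and without bias. The rounded point $y'$ lies in a fixed set of size $O(s^{-d})$. By Taylor's formula, $\|y'-y\|=O(s)$ and $\|\E y'-y\|=O(s^2)$.

The algorithm starts from a rounding $u_0$ of $u$, and lets $u_t$ be a rounding of $g_tu_{t-1}$ with fresh coins. Then
\[
u_W-gu=g(u_0-u)+\sum_{t=1}^Wg_W\cdots g_{t+1}\,(u_t-g_tu_{t-1}).
\]
Each term is a martingale difference of norm $O(s)$ plus a vector of norm $O(s^2)$. So $\E\|u_W-gu\|=O(s\sqrt W+s^2W)$. Take $s=c/\sqrt W$ for a small constant $c$. The state then takes $\frac d2\log W+O(1)$ bits.

The map $G\to G/H$ is open, and the norm on $G$ is invariant under conjugation. So for small enough $c$, except with probability $\delta/4$, we have $u_W=wgu$ for some $w\in G$ with $\|w-I\|\le\delta/(4\xi\sqrt N)$.

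Finally the algorithm draws an independent $z\sim\kappa$ and applies the decoder to $zu_W$. For any such $w$, the densities of $zw$ and $z$ have ratio within $e^{\pm\delta/4}$. So, up to total variation distance $\delta/2$ in all, the output is that of the sketch on the input $zg$. This input is independent of the seed of the sketch, and it is within $\eta$ of $g$ except with probability $\delta/8$.
\end{proof}

\section{Applications to streaming lower bounds}\label{sec:applications}

\subsection{Classical simulation of quantum circuits}\label{sec:circuits}

Put $N=2^n$ and $f(U)=|\langle0^n|U|0^n\rangle|^2$. The gate set includes the identity. We use two known facts.

\begin{itemize}
\item Up to a global phase, every element of $\SU(N)$ is within $\zeta$ in operator norm of a Clifford$+T$ circuit on $n$ qubits with $O(n^24^n\log^{c}(n^24^n/\zeta))$ gates, for an absolute constant $c$. This is the Solovay--Kitaev theorem combined with the standard decomposition into one- and two-qubit gates~\cite[Section~4.5]{NC00}.
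\item For $N\ne4$, every proper closed subgroup of $\SU(N)$ has codimension at least $2N-2$~\cite{Man66}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Take an algorithm for circuits of $W$ gates. Given a stream of $W'$ elements of $\SU(N)$, replace each by a circuit of a fixed length with error $1/(100W')$, pad to length $W$, and run the algorithm. This needs no extra space or passes. We can take $W'=\lfloor\sqrt W\rfloor$ when $W\ge N^C$, and $W'=W^{1-o(1)}$ when $n$ is fixed.

The value of $f$ changes by at most $0.02$. So the new algorithm solves the relation $\cR$ that demands the output $1$ when $f\ge0.95$ and $0$ when $f\le0.05$. Take $\eta=\delta=1/100$. Then $\cR^\eta$ demands $1$ at the identity and $0$ wherever $f=0$. Hence no procedure that ignores $g$ solves $\cR^\eta$ with failure probability $1/3+\delta$.

For (1), the sketch of Theorem~\ref{thm:main} must therefore use at least one vector, so $pS=\Omega(N\log W')$. For the upper bound, maintain the state vector. After each gate, round the real and imaginary part of each coordinate toward zero, to a multiple of $1/(100WN)$. The final error is below $0.02$, and the space is $O(N\log W)$.

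For (2), the sketch of Theorem~\ref{thm:coset}(1) must use a proper subgroup. So $2S/\log W'+\gamma\ge2N-2$ for every $\gamma>0$ and all large $W$. This gives $S\ge(N-1-o(1))\log W$.

Conversely, rescale the gates by phases to lie in $\SU(N)$. The line through $U|0^n\rangle$ determines $f(U)$, and it is a coset sketch of dimension $2N-2$. Apply Theorem~\ref{thm:coset}(2) to the relation that asks whether $f\ge1/2$. Its relaxation by $\eta=1/100$ is correct under the promise, so $(N-1)\log W+O(1)$ bits suffice.
\end{proof}

\subsection{Trace estimation}\label{sec:trace}

\begin{lemma}\label{lem:haar}
Let $R$ be uniform in $\SO(\ell)$, where $\ell\ge10$. A procedure that adaptively applies $R$ or $R^{-1}$ to at most $\ell/4$ vectors misses $\tr R$ by more than $1/4$ with probability at least $1/200$.
\end{lemma}

\begin{proof}
Fix the randomness of the procedure. Its answers reveal the restriction of $R$ to a subspace $E$ of dimension $k\le\ell/4$. By induction on the queries, given the answers, $R$ is uniform on a coset $R_0\,\SO(E^\perp)$. So $\tr R$ is a constant plus $\tr(MK)$, where $K$ is uniform in $\SO(E^\perp)$ and $M$ is the compression of $R_0$ to $E^\perp$.

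The entries of $K$ are uncorrelated, with mean zero and variance $1/(\ell-k)$. Also $\|M\|^2\ge\ell-2k$. Thus the conditional variance of $\tr R$ is at least $1/2$.

Let $R'$ be a conditionally independent copy of $R$, and put $Y=\tr R-\tr R'$. Then $\E Y^2\ge1$. The moment $\E(\tr R)^4$ is the dimension of the space of invariant tensors of order four, which is $3$ for $\ell\ge5$. So $\E Y^4\le48$. The Paley--Zygmund inequality gives
\[
\Pr[|Y|>1/2]\ge\frac9{16\cdot48}>\frac1{100}.
\]
On this event the estimate misses $\tr R$ or $\tr R'$ by more than $1/4$. These two failures have the same probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
For the lower bound it suffices to treat $\SO(N)\subseteq\SU(N)$. By taking the median of $O(1)$ copies, assume that the failure probability is $1/1000$. Apply Theorem~\ref{thm:main} with $\eta=N^{-1/2}$ and $\delta=1/1000$. A perturbation of size $\eta$ changes the trace by at most $1\le\epsilon N$. So we obtain a sketch that estimates $\tr g$ within $2\epsilon N$, with failure probability $1/500$, using
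\[
K=O\bigl(p^2S/(N\log W)\bigr)
\]
vectors in total. The trace takes the value $N$ and also negative values, so $K\ge1$.

Put $m=\lceil8\epsilon N\rceil\le9\epsilon N$ and $\ell=\lfloor N/m\rfloor\ge1/(10\epsilon)\ge10$. Run the sketch on
\[
g=(R\otimes I_m)\oplus I_{N-\ell m},
\]
with $R$ uniform in $\SO(\ell)$. Since $\tr g=m\tr R+N-\ell m$, it estimates $\tr R$ within $1/4$. Each product with $g^{\pm1}$ can be computed from $m$ products with $R^{\pm1}$. Lemma~\ref{lem:haar} gives $Km>\ell/4$, so $K\ge1/(360\epsilon^2N)$. The two bounds on $K$ give $p^2S=\Omega((N+\epsilon^{-2})\log W)$.

For the upper bound, let $v$ be uniform in $\{\pm N^{-1/2}\}^N$. Then $v^{\top}gv$ has mean $\tr(g)/N$ and variance at most $2/N$. Average $k=\lceil24/(N\epsilon^2)\rceil$ independent copies, and maintain each vector with $O(\log W)$ bits per coordinate, so that the rounding error is below $\epsilon/2$. By Chebyshev's inequality the sampling error is at most $\epsilon/2$ with probability at least $2/3$. The space is $O(kN\log W)=O((N+\epsilon^{-2})\log W)$.
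\end{proof}

\end{document}
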